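\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Rc{\mathcal{R}}
\def\Oc{\mathcal{O}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\Dh{\hat{\Delta}}
\def\OPT{\mathrm{OPT}}
\def\alg{\mbox{LoGEx}}

\title{Optimal Regret in Collaborative Bandits without a Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the collaborative bandit model, in which every agent seeks the arm that is best for a weighted average of several agents' rewards. Two rounds of communication through a central server are known to give order optimal regret. We determine what can be achieved when there is no server and agents talk only to their neighbors in the graph of nonzero weights. If neighborhoods have size at most $D$, then $(2+o(1))\log D/\log\log D$ rounds are necessary and sufficient for order optimal regret on all such networks, whatever their size or diameter. We also find the exact order of the loss for every fixed number of rounds $R\ge2$. The optimal regret is multiplied by $\Theta(D)$ when $R=2$, and by $\Theta_R(D^{1/(2\lfloor (R-1)/2\rfloor)})$ when $R\ge3$. Our algorithm uses only local knowledge of the weights. Our lower bounds allow global knowledge, unlimited messages and adaptively timed rounds.
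\end{abstract}

\section{Introduction}

A bandit algorithm has to play inferior arms in order to learn that they are inferior. The smallest possible regret is governed by an \emph{allocation problem}: find the cheapest numbers of plays that rule out every instance with a different best arm \citep{lai85,graves97}. An optimal algorithm must solve this problem, at least implicitly, while it learns.

In the collaborative bandit model of \citet{reda22}, which extends the personalized federated bandits of \citet{shi21}, the allocation problem is shared by $M$ agents. Each agent observes its own \emph{local} rewards, but is judged on a \emph{mixed} reward, a weighted average of the local rewards of several agents. A hospital, for instance, may judge a treatment by its effect on its own patients and on those of a few similar hospitals.

Communication has two jobs in this model. The first is to pool observations, and for this an agent only needs to hear from the agents in its own average. The second is to decide who explores, and this is a global matter. A sample taken by one agent serves several others, which can then ask less of their other neighbors, and so on across the network. Known order optimal algorithms give both jobs to a central server. Simulating a server in a network takes as many rounds as the diameter. We ask how many rounds optimal regret really requires.

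\subsection{Related Work and Contribution}

\citet{reda22} proved a regret lower bound $c^*\log T$, where $c^*$ is the value of an allocation problem, and left open whether it can be matched. \citet{shidani24} obtained $\Oc(c^*\log T)$ regret for large $T$ with $2+o(1)$ expected rounds. Their algorithm broadcasts the results of a short initial exploration through the server, solves the global allocation problem, and then explores according to the solution. Work on bandits without a server has mostly used repeated gossip to learn one common best arm, with bounds that depend on the mixing of the network \citep{martinez19,zhu21,qiu26}. To our knowledge, the trade-off between rounds and instance-dependent regret was not known for mixed rewards without a server.

We determine this trade-off. Let $\rho(D,R)$ be the smallest multiple of the optimal centralized regret that can be guaranteed with $R$ expected rounds, on all networks whose neighborhoods have size at most $D$. Theorem~\ref{the:main} gives the exact order of $\rho(D,R)$ for each fixed $R\ge2$:
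\[
\begin{array}{c|ccccc}
R & 2 & 3,4 & 5,6 & \cdots & 2L+1,\ 2L+2\\ \hline
\rho(D,R) & \Theta(D) & \Theta(D^{1/2}) & \Theta(D^{1/4}) & \cdots & \Theta_L(D^{1/(2L)})
\end{array}
\]
Thus no constant number of rounds can replace the server. The theorem also locates a sharp threshold at
\[
R=\frac{2\log D}{\log\log D}.
\]
Slightly above it, $\rho(D,R)\le 26$. Slightly below it, $\rho(D,R)$ tends to infinity with $D$.

The upper bounds are attained by an algorithm that we call \emph{local guided exploration} (\alg). With $K$ arms, it comes within a factor $1+\zeta$ of the exact optimal constant in $\Oc(\zeta^{-1}\log(KD))$ rounds. Neither its number of rounds nor the horizon from which its regret bound holds depends on $M$. When a server is available, it attains the exact optimal constant with $1+o(1)$ expected rounds.

The scale $\log D/\log\log D$ is familiar from distributed vertex cover \citep{kuhn16,baryehuda17}, and we build on ideas from that literature. Its lower bounds do not apply here directly. Our constraints are of a different kind, our agents know the whole network in advance, and they can signal through the timing of their messages. The lower bound proof deals with each of these points.

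\subsection{Paper Structure}

Section~\ref{sec:PF} defines the model and the benchmark. Section~\ref{sec:alg} presents \alg\ and states the results. Section~\ref{sec:anal} proves the theorems, using lemmas that are proved in the appendix. Appendix~\ref{app:rw} credits the techniques that we adapt.

\section{Problem formulation}\label{sec:PF}

There are $K\ge2$ arms, $M$ agents and a known horizon $T$. We write $[N]=\{1,\dots,N\}$, and logarithms are natural. At each time, every agent $n$ plays an arm $k$ and observes a $1$-sub-Gaussian local reward with mean $\mu_{k,n}$. All rewards are independent, and their distributions do not change over time. The weight matrix $W=(w_{n,m})$ is nonnegative, with $\sum_n w_{n,m}=1$ for all $m$. The mixed means are $\mu'_{k,m}=\sum_n w_{n,m}\mu_{k,n}$. In an \emph{instance}, each agent $m$ has a unique arm $k^*_m$ with the largest mixed mean. The gaps are $\Delta'_{k,m}=\mu'_{k^*_m,m}-\mu'_{k,m}$, and $\Delta'_{\min}$ and $\Delta'_{\max}$ are the smallest and largest positive gaps. If agent $m$ plays arm $k$ a total of $N_{k,m}$ times, the regret is
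\[
\Rc(T)=\sum_{k,m}\Delta'_{k,m}\E[N_{k,m}].
\]

Distinct agents $m$ and $n$ are \emph{neighbors} if $w_{n,m}+w_{m,n}>0$. Distances refer to this graph. The \emph{neighborhood} of an agent consists of itself and its neighbors, and $D\ge3$ is an upper bound on the size of every neighborhood.

After observing its reward, an agent may send arbitrary messages to its neighbors. The messages of one time step are sent simultaneously and arrive before the next step. An agent's decisions may depend on its own observations, the messages it has received, $W$, $T$, and a random seed shared by all agents. As in \citet{reda22}, a \emph{communication round} is a time step at which at least one message is sent.

\subsection{Regret Lower Bound}

An \emph{input} consists of an arm $k_m$ for each agent $m$ and numbers $\Delta_{k,m}>0$ for $k\ne k_m$. An \emph{allocation} is a family $q_{k,n}\ge0$ indexed by the pairs with $k\ne k_n$. Its cost is $\sum q_{k,n}\Delta_{k,n}$. Let
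\[
V_{k,m}(q)=\sum_{n:\ k_n\ne k,\ w_{n,m}>0}\frac{w_{n,m}^2}{q_{k,n}} .
\]
The allocation is \emph{feasible} if
\begin{equation}\label{eq:feas}
V_{k,m}(q)+V_{k_m,m}(q)\le \Delta_{k,m}^2/2\qquad\text{for all } m \text{ and all } k\ne k_m .
\end{equation}
Let $c^\circ$ be the least cost of a feasible allocation. The constant $c^*$ of \citet{reda22} is the least cost under the weaker constraints
\begin{equation}\label{eq:relax}
V_{k,m}(q)\le \Delta_{k,m}^2/2\qquad\text{for all } m \text{ and all } k,
\end{equation}
where $\Delta_{k_m,m}$ stands for $\min_{k\ne k_m}\Delta_{k,m}$. If $q$ satisfies \eqref{eq:relax}, then $2q$ is feasible. Hence $c^*\le c^\circ\le2c^*$. For an instance, these constants refer to the input $(k^*,\Delta')$.

An algorithm is \emph{uniformly efficient} if $\Rc(T)=o(T^a)$ for every $a>0$ on every instance. The following is a form of the classical bound of \citet{lai85} and \citet{graves97}. Appendix~\ref{app:com} contains a proof.

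\begin{lemma}\label{lem:com}
Consider a uniformly efficient algorithm, with any amount of communication. Let $\mu$ and $\nu$ be instances with unit variance Gaussian rewards, such that some agent has different best arms in the two. Then, for every $b<1$,
\[
\Pr_\mu\Big[\tfrac12\textstyle\sum_{k,n}N_{k,n}(\mu_{k,n}-\nu_{k,n})^2\le b\log T\Big]\to0 .
\]
Consequently $\liminf_{T\to\infty}\Rc(T)/\log T\ge c^\circ$ on $\mu$.
\end{lemma}

\subsection{The Price of Local Communication}

\begin{definition}
$\rho(D,R)$ is the infimum of the numbers $\rho$ with the following property. For every $K$, and every $W$ with neighborhoods of size at most $D$, some algorithm satisfies, on every instance,
\[
\limsup_{T\to\infty}\frac{\Rc(T)}{\log T}\le\rho\, c^\circ
\qquad\text{and}\qquad
\limsup_{T\to\infty}\E[\text{number of communication rounds}]\le R .
\]
\end{definition}

By Lemma~\ref{lem:com}, $\rho(D,R)\ge1$.

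\section{Collaborative Learning without a Server: A Regret Minimization Algorithm}\label{sec:alg}

\alg\ separates the statistical problem from the problem of agreeing on an allocation. The latter is left to a subroutine.

\begin{definition}
An \emph{$(R,\rho)$-rule} is a deterministic procedure with the following guarantee for every input. Each agent $m$ starts with $k_m$ and $(\Delta_{k,m})_k$. After $R-1$ rounds, each agent $n$ holds $(q_{k,n})_k$, where $q$ is feasible and costs at most $\rho$ times the minimum.
\end{definition}

\subsection{Description of \alg\ Algorithm}

Let $\eps=(\log T)^{-1/16}$, $\tau_1=\lceil\sqrt{\log T}\rceil$ and $\tau_2=\lceil\log^2T\rceil$. All phases have fixed lengths. After the first phase, an agent $m$ with nothing else to do plays its empirical best arm $\hat k_m$.

\paragraph{Initial Exploration:} Every agent takes $\tau_1$ samples of every arm and sends the sample means $\hat\mu_{k,n}$ to its neighbors. Agent $m$ computes $\hat\mu'_{k,m}=\sum_nw_{n,m}\hat\mu_{k,n}$ and a maximizing arm $\hat k_m$. For $k\ne\hat k_m$, it projects the \emph{empirical gap} $\hat\mu'_{\hat k_m,m}-\hat\mu'_{k,m}$ onto $[\eps,1/\eps]$ and calls the result $\Dh_{k,m}$.

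\paragraph{Guided Exploration:} The agents run an $(R,\rho)$-rule on the input $(\hat k,\Dh)$ and obtain $q$. Put $q_{\hat k_n,n}=\infty$. During the next $K\tau_2$ steps, agent $n$ takes
\[
\tau_{k,n}=\min\big\{\tau_2,\ \tau_1+\lceil(1+6\eps)q_{k,n}\log T\rceil\big\}
\]
fresh samples of each arm $k$. Their mean is denoted by $\bar\mu_{k,n}$, and it is not communicated.

\paragraph{Repair/Exploitation:} Agent $n$ sends an \emph{alarm} to its neighbors if one of its empirical gaps was below $\eps$, or if $|\bar\mu_{k,n}-\hat\mu_{k,n}|>\eps^2$ for some $k$. An agent that sends or receives an alarm is \emph{doubtful}, and tells its neighbors so. During the next $K\tau_2$ steps, all doubtful agents and their neighbors take $\tau_2$ fresh samples of each arm, and then send the means to their neighbors. A doubtful agent commits to the arm with the best mixed mean according to these samples. Any other agent $m$ commits to $\hat k_m$.

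\begin{algorithm}[ht]
\caption{\alg, as run by agent $m$.}
\begin{algorithmic}
\STATE Input: $K$, $T$, $D$, row and column $m$ of $W$, an $(R,\rho)$-rule
\STATE Sample each arm $\tau_1$ times, exchange means, and compute $\hat k_m$ and $(\Dh_{k,m})_k$ \hfill ($1$ round)
\STATE Run the rule, then sample each arm $k$ a further $\tau_{k,m}$ times \hfill ($R-1$ rounds)
\STATE Check the new means locally, and take part in a repair if required \hfill (at most $3$ rounds)
\STATE Play the committed arm until time $T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{the:upper}
Let \alg\ use an $(R,\rho)$-rule. There is $T_0$, depending only on $K,D,R,\rho,\Delta'_{\min}$ and $\Delta'_{\max}$, such that for all $T\ge T_0$,
\[
\Rc(T)\le(1+11\eps)\,\rho\,c^\circ\log T+3KM\Delta'_{\max}\sqrt{\log T}.
\]
There are never more than $R+3$ communication rounds. The probability that there are more than $R$ is at most $4KM\exp(-(\log T)^{1/4}/8)$.
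\end{theorem}

If a server broadcasts the first round, each agent can solve the allocation problem by itself. The proof of Theorem~\ref{the:upper} then applies with $R=\rho=1$. It gives regret at most $(1+o(1))c^\circ\log T$ with $1+o(1)$ expected rounds.

\subsection{Local Allocation Rules}\label{sec:rules}

Put $x_{k,n}=q_{k,n}\Delta_{k,n}$. Minimizing the cost subject to either \eqref{eq:feas} or \eqref{eq:relax} then takes the form
\begin{equation}\label{eq:prog}
\text{minimize }\ |x|=\sum_jx_j\qquad\text{subject to}\qquad v_i(x)=\sum_j\frac{a_{ij}}{x_j}\le1\quad\text{for all }i,
\end{equation}
with $a_{ij}\ge0$. We discard empty constraints, and variables that occur in no constraint are set to zero and discarded. Agent $n$ holds the variables $(k,n)$, and agent $m$ holds the constraints $(k,m)$. In one round, neighbors exchange their inputs. After that, each nonzero $a_{ij}$ is known to the holders of both $i$ and $j$, which are equal or are neighbors.

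Let $\OPT$ be the value of \eqref{eq:prog}, and suppose that each variable occurs in at most $d$ constraints. For positive multipliers $\lambda=(\lambda_i)$, define
\[
x_j(\lambda)=\Big(\sum_i\lambda_ia_{ij}\Big)^{1/2},\qquad z_i=\Big(\sum_j\sqrt{a_{ij}}\Big)^2 .
\]

\paragraph{Averaging:} Start from $\lambda^1=z$. For $t=1,\dots,L$, let $x^t=x(\lambda^t)$ and $\lambda_i^{t+1}=\lambda_i^t\,v_i(x^t)^2$. Output the geometric mean $\bar x_j=(x_j^1\cdots x_j^L)^{1/L}$. This takes $2L-1$ rounds, since $\lambda^{L+1}$ is not needed.

\begin{lemma}\label{lem:avg}
$\bar x$ satisfies all constraints of \eqref{eq:prog}, and $|\bar x|\le d^{1/(2L)}\OPT$.
\end{lemma}

This gives a constant factor after $\Oc(\log d)$ rounds. To reach the threshold, we stop averaging early and continue with larger steps.

\paragraph{Bidding:} Fix $\kappa\ge2$, and let $P=d^{1/(2L)}$. Start from $y^0=\bar x/P$ and the bids $b_i^1=z_i/d$. For $t=1,\dots,L'$, each variable computes
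\[
\theta_j^t=\sum_ib_i^ta_{ij},\qquad y_j^t=\big((y_j^{t-1})^2+\theta_j^t\big)^{1/2},
\]
and declares itself \emph{calm} if $\kappa\theta_j^t\le(y_j^t)^2$. Each constraint then sets
\[
b_i^{t+1}=\begin{cases}\kappa b_i^t&\text{if }\sum_{j\text{ calm}}a_{ij}/y_j^t\ge1\quad(\text{a \emph{raise}}),\\ b_i^t/2&\text{otherwise.}\end{cases}
\]
Output $2y^{L'}$. This takes at most $2L'$ further rounds.

\begin{lemma}\label{lem:bid}
$|2y^{L'}|\le13\,\OPT$. If $L'>\log d/\log\kappa+10\kappa\log P$, then $2y^{L'}$ satisfies all constraints of \eqref{eq:prog}.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:rules}.

\subsection{Optimality}

The next theorem applies to all algorithms, whether or not they resemble \alg.

\begin{theorem}\label{the:lower}
Let $L\ge1$ and $1\le R\le2L+2$ be integers. Then
\[
\rho(D,R)\ge\Big(1-\frac{R}{2L+3}\Big)\frac{D^{1/(2L)}}{1200\sqrt L},
\qquad\text{and}\qquad \rho(D,2)\ge\frac{D-1}{1890}.
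\]
These bounds hold already for two arms, Gaussian rewards with means in $[0,1]$, and $w_{m,m}\ge\frac12$ for all $m$.
\end{theorem}

Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{the:main}
There is an absolute constant $c>0$ for which the following hold.
\begin{enumerate}
\item[(i)] $cD\le\rho(D,2)\le2D$.
\item[(ii)] For every integer $R\ge3$, with $L=\lfloor(R-1)/2\rfloor$,
\[
cR^{-3/2}D^{1/(2L)}\le\rho(D,R)\le2D^{1/(2L)} .
\]
\item[(iii)] For every $\zeta\in(0,1)$ and all sufficiently large $D$,
\[
\rho(D,R)\le26\ \text{ if }R\ge\frac{(2+\zeta)\log D}{\log\log D},\qquad
\rho(D,R)\ge(\log D)^{\zeta/8}\ \text{ if }R\le\frac{(2-\zeta)\log D}{\log\log D}.
\]
\end{enumerate}
\end{theorem}

\section{Analysis}\label{sec:anal}

We prove Theorems~\ref{the:upper} and~\ref{the:lower} in turn, and then deduce Theorem~\ref{the:main}.

\subsection{Proof of Theorem~\ref{the:upper}}

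Throughout, $T$ is large in terms of the parameters listed in the theorem. We split the regret at the time of commitment.

\paragraph{Regret after Commitment:} Fix an agent $m$ and condition on the initial exploration. Suppose that $k=k_m^*$ differs from $\hat k_m$. Then
\[
Z=\sum_nw_{n,m}(\bar\mu_{\hat k_m,n}-\bar\mu_{k,n})
\]
has negative mean. The allocation $q$ is feasible for $(\hat k,\Dh)$, however poor these estimates are. Also $\sum_nw_{n,m}^2\le1$ and $\Dh_{k,m}\ge\eps$. Hence $Z$ is sub-Gaussian with variance proxy
\[
\sum_nw_{n,m}^2\Big(\frac1{\tau_{\hat k_m,n}}+\frac1{\tau_{k,n}}\Big)
\le\frac{\Dh_{k,m}^2}{2(1+6\eps)\log T}+\frac2{\tau_2}
\le\frac{(1-2\eps)^2\Dh_{k,m}^2}{2\log T}.
\]
If $m$ is not doubtful, nobody in its neighborhood sent an alarm, so $Z\ge\Dh_{k,m}-2\eps^2\ge(1-2\eps)\Dh_{k,m}$. This inequality has probability at most $1/T$.

The probability that $m$ is doubtful and commits to a wrong arm is at most $K\exp(-\tau_2(\Delta'_{\min})^2/4)\le1/T$. The regret after commitment is therefore at most $2M\Delta'_{\max}$.

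\paragraph{Regret before Commitment:} Call agent $n$ \emph{inaccurate} if some $\hat\mu_{k,n}$ or $\bar\mu_{k,n}$ differs from $\mu_{k,n}$ by more than $\eps^2/2$. Each of these means uses at least $\tau_1$ samples, so this has probability at most
\[
\delta=4K\exp(-(\log T)^{1/4}/8).
\]
Let $U_r$ be the set of agents within distance $r$ of an inaccurate agent. Then $\E|U_3|\le D^3M\delta$.

An agent $m\notin U_1$ has $\hat k_m=k_m^*$, has every $\Dh_{k,m}$ within a factor $1+\eps$ of $\Delta'_{k,m}$, and sends no alarm. So only agents in $U_3$ take part in a repair. In particular, the last three rounds occur with probability at most $M\delta$. This proves the claims about communication.

We next bound the least feasible cost $\hat c$ for the input $(\hat k,\Dh)$. Let $q^\circ$ be optimal for the true instance. Give the agents outside $U_1$ the allocation $(1+\eps)^2q^\circ$, give the others zero, and add $4/\eps^2$ to every entry of every agent in $U_3$. If $m\notin U_2$, its neighborhood avoids $U_1$, and the first part satisfies its constraints. If $m\in U_2$, its neighborhood lies in $U_3$, and the left side of \eqref{eq:feas} is at most $\eps^2/2$. Thus
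\[
\hat c\le(1+\eps)^3c^\circ+4K\eps^{-3}|U_3| .
\]
Before commitment, the agents outside $U_3$ together incur regret at most
\[
(1+6\eps)(1+\eps)\rho\,\hat c\log T+KM(2\tau_1+1)\Delta'_{\max}.
\]
Each agent in $U_3$ incurs at most $3K\tau_2\Delta'_{\max}$, since commitment happens by time $3K\tau_2$. Since $\delta$ decays faster than every power of $\log T$, the terms containing $|U_3|$ have expectation $M\cdot o(1)$, where $o(1)$ does not depend on $M$. Finally, $(1+6\eps)(1+\eps)^4\le1+11\eps$ for small $\eps$. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{the:lower}}

Consider an agent, called a \emph{client}, that averages the rewards of $s$ others, called \emph{sources}. At least half of these sources must explore heavily, but any one of them can be spared and explore $s$ times less. We build a network in which almost all sources with a large gap can be spared. Yet each of them sees the same surroundings as all $s$ sources of some other client, and so cannot tell that it can be spared.

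Fix integers $s\ge2$, $L\ge0$ and $1\le R\le2L+2$. Let $d=(Ls^2)^L$, with $d=1$ if $L=0$, and let $\gamma=1-R/(2L+3)$. We will show that
\begin{equation}\label{eq:goal}
\rho(D,R)\ge\gamma s/630\qquad\text{whenever }D\ge\max\{d+2,\,s+1\}.
\end{equation}
The following two lemmas are proved in Appendices~\ref{app:graph} and~\ref{app:hide}. The first provides the graph.

\begin{lemma}\label{lem:graph}
There is a finite bipartite graph $B$ of girth greater than $4L$, with sources of degree $d$ and clients of degree $s$, that has the following properties. Each source is labeled \emph{costly} or \emph{cheap}, and a nonempty set of costly sources are called \emph{targets}.
\begin{enumerate}
\item[(a)] Each client is adjacent to at most one target. The number of costly sources that are not targets is at most $4/s$ times the number of targets.
\item[(b)] There is a \emph{reference client} such that its $s$ sources and all the targets have isomorphic balls of radius $2L$, as rooted trees labeled by costly and cheap.
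\end{enumerate}
\end{lemma}

Agents that know $B$ could simply look up the targets. The second lemma hides them inside a fixed graph. A \emph{covering map} sends sources to sources and clients to clients, and maps the edges at each vertex bijectively onto the edges at its image.

\begin{lemma}\label{lem:hide}
There are a fixed finite graph $\tilde B$ and a random covering map $p:\tilde B\to B$, under which all sources of $B$ have equally many preimages, with the following property. For each source $\tilde u$ of $\tilde B$, the source $p(\tilde u)$ is uniformly distributed. Given $p(\tilde u)=u$, the map $p$ restricts to a uniformly random isomorphism between the balls of radius $2L$ rooted at $\tilde u$ and at $u$.
\end{lemma}

\paragraph{The Instances:} Take $J=\lceil12R/\gamma\rceil$ disjoint copies of $\tilde B$. The agents are their clients and sources, together with one \emph{informant} for each source. The weights are as follows.
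\begin{itemize}
\item A client puts weight $\frac12$ on itself and $\frac1{2s}$ on each of its sources.
\item A source puts weight $\frac12$ on itself and $\frac12$ on its informant.
\item An informant puts weight $1$ on itself.
\end{itemize}
This fixes $M$ and $W$. Neighborhoods have size at most $\max\{d+2,s+1\}$.

Draw independent covering maps $p_1,\dots,p_J$, one for each copy. A source is costly, cheap or a target if its image is. The total number $n_\star$ of targets is deterministic. Let $\eta=1/(4Ms^2)$. There are two arms, with unit variance Gaussian rewards. Arm $2$ has local mean $0$ everywhere. Arm $1$ has local mean $0$ at sources, $\eta$ at clients, $1$ at informants of costly sources, and $\eta$ at informants of cheap sources.

Arm $1$ is then best for everyone. The gap is $\frac12$ at costly sources and $\frac\eta2$ at cheap sources and clients. There are finitely many such instances, and they differ only at the informants.

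\paragraph{The Optimal Cost:} Allocate $8/(s\eta)^2$ to targets, $8/(s\eta^2)$ to other costly sources, $4$ to informants of costly sources, and $4/\eta^2$ to all remaining agents. For a client, Lemma~\ref{lem:graph}(a) bounds the left side of \eqref{eq:feas} by
\[
\frac{\eta^2}{16}+\frac{\eta^2}{32}+s\cdot\frac{\eta^2}{32s}=\frac{(\eta/2)^2}{2}.
\]
For a cheap source the left side is $\eta^2/8$, for a costly source it is at most $1/8$, and for an informant it is a quarter of the squared gap. So the allocation is feasible, and in each of the instances
\begin{equation}\label{eq:opt}
c^\circ\le\frac{4n_\star}{(s\eta)^2}+\frac{4n_\star}{s}\cdot\frac4{s\eta^2}+\frac{4M}{\eta}\le\frac{21n_\star}{(s\eta)^2}.
\end{equation}

\paragraph{Necessary Exploration:} Consider an algorithm as in the definition of $\rho(D,R)$, with finite $\rho$. It is uniformly efficient. Call a source \emph{heavy} if it plays arm $2$ at least $\log T/(5s\eta^2)$ times.

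Fix an instance, a client, and a set $A$ of $\lceil s/2\rceil$ of its sources. Raise the mean of arm $2$ on $A$ by some $h\in(2\eta,3\eta)$, avoiding the finitely many values of $h$ that create a tie. This changes the best arm of the client. If no source in $A$ is heavy, the quantity in Lemma~\ref{lem:com} is at most
\[
\frac12\cdot s\cdot\frac{\log T}{5s\eta^2}\cdot9\eta^2=0.9\log T .
\]
This event therefore has probability $o(1)$. By a finite union bound,
\begin{equation}\label{eq:half}
\Pr[\text{at least half of the sources of every client are heavy}]=1-o(1).
\end{equation}
From here on, probabilities and expectations include the random choice of the instance.

\paragraph{Adaptive Timing:} Let $\xi$ be the shared seed, taken to include all randomness of the algorithm. Let $S_i$ be the set of times at which a message is sent in copy $i$. Put $S=\bigcup_iS_i$ and $S_{-i}=\bigcup_{i'\ne i}S_{i'}$. By assumption, $\E|S|\le R+o(1)$.

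A copy with $S_i\not\subseteq S_{-i}$ uses a time that no other copy uses, so there are at most $|S|$ such copies. Write $\delta_i=\Pr[S_i\not\subseteq S_{-i}]$, and let $E_i$ be the event $|S_{-i}|\le2L+2$. This count and Markov's inequality give
\begin{equation}\label{eq:timing}
\sum_{i=1}^J\delta_i\le R+o(1),\qquad \Pr[E_i]\ge\gamma-o(1).
\end{equation}
Define the \emph{censored run} of copy $i$ by running the algorithm with the same seed and rewards, but deleting all messages sent in that copy at times outside $S_{-i}$. (Extend the algorithm arbitrarily to any history on which it is undefined.) The censored run equals the true run whenever $S_i\subseteq S_{-i}$.

\paragraph{Indistinguishability:} The map $p_i$ and the reward noise in copy $i$ are independent of $(\xi,S_{-i})$. Condition on a value of $(\xi,S_{-i})$ for which $E_i$ holds. In the censored run, messages now travel only at $2L+2$ or fewer fixed times. By induction over these times, all plays of a source $\tilde u$ are determined by the reward sequences of the agents within distance $2L+2$ of it.

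Sources lie at even distances from $\tilde u$, and their informants lie one step further. So the distribution of these reward sequences depends only on the labels of the sources within distance $2L$. By Lemmas~\ref{lem:graph}(b) and~\ref{lem:hide}, the probability
\begin{equation}\label{eq:same}
\Pr[\tilde u\text{ is heavy in the censored run}\mid p_i(\tilde u)=u,\ \xi,\ S_{-i}]
\end{equation}
takes the same value for all targets $u$ and all sources $u$ of the reference client.

For a source $u$ of $B$, let $\phi_i(u)$ be the fraction of $p_i^{-1}(u)$ that is heavy in the true run. Let $\psi_i(u)$ be the corresponding fraction in the censored run. Preimages have equal sizes and each $p_i(\tilde u)$ is uniform, so $\E[\psi_i(u)\mid\xi,S_{-i}]$ is the average of \eqref{eq:same} over all sources $\tilde u$ of the copy. Hence $h_i=\E[\one\{E_i\}\psi_i(u)]$ is the same for all targets and all sources of the reference client. Moreover, for each such $u$,
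\[
\big|h_i-\E[\one\{E_i\}\phi_i(u)]\big|\le\delta_i .
\]
Each preimage of a source of the reference client is adjacent to exactly one preimage of that client. So, on the event in \eqref{eq:half}, the average of $\phi_i(u)$ over these $s$ sources is at least $\frac12$. This gives $h_i\ge\gamma/2-\delta_i-o(1)$, and then
\[
\E[\phi_i(u)]\ge\gamma/2-2\delta_i-o(1)\qquad\text{for every target }u .
\]
We average over $i$ and use \eqref{eq:timing}. The expected fraction of heavy targets is at least $\gamma/2-2R/J-o(1)\ge\gamma/3-o(1)$. Targets have gap $\frac12$. So, on at least one of the finitely many instances,
\[
\limsup_{T\to\infty}\frac{\Rc(T)}{\log T}\ge\frac{\gamma n_\star}{30s\eta^2}\ge\frac{\gamma s}{630}\,c^\circ ,
\]
where the last step uses \eqref{eq:opt}. This proves \eqref{eq:goal}.

\paragraph{Choice of Parameters:} For the bound on $\rho(D,2)$, take $L=0$ and $s=D-1$, so that $\gamma=\frac13$. For $L\ge1$, take $s=\lfloor(D-2)^{1/(2L)}/\sqrt L\rfloor$. If $s\ge2$, then $s\le d\le D-2$ and $D\ge6$. Hence $s\ge(2/3)^{3/2}D^{1/(2L)}/\sqrt L$, and \eqref{eq:goal} gives the claim. If $s<2$, then $D^{1/(2L)}<4\sqrt L$, and the claim follows from $\rho(D,R)\ge1$. \qed

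\subsection{Proof of Theorem~\ref{the:main}}

\paragraph{Upper Bounds:} By Theorem~\ref{the:upper}, an $(R,\rho)$-rule for all $K$ and $W$ implies $\rho(D,R)\le\rho$. We write \eqref{eq:relax} in the form \eqref{eq:prog}, solve it approximately, and double the result. Each variable then occurs in at most $D$ constraints, and each constraint contains at most $D$ variables. One round is spent on the initial means and one on exchanging inputs.

For (i), take $x_j=D\max_ia_{ij}$, which needs no further round. It satisfies all constraints. Its cost is at most $D\cdot\OPT$, because every solution has $x_j\ge\max_ia_{ij}$.

For (ii), Lemma~\ref{lem:avg} gives a $(2L+1,\,2D^{1/(2L)})$-rule. We may also apply that lemma directly to \eqref{eq:feas}, where $d\le KD$ and no doubling is needed. This gives a $(2L+1,\,(KD)^{1/(2L)})$-rule, and hence the factor $1+\zeta$ mentioned in the introduction.

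For (iii), write $\ell=\log D$. Apply Lemma~\ref{lem:bid} with $d=D$, $L=\lceil\ell/\log^2\ell\rceil$ and $\kappa=\ell/\log^4\ell$. Then $10\kappa\log P\le5\ell/\log^2\ell$, so $L'=(1+o(1))\ell/\log\ell$ suffices. The resulting rule has factor $26$ and $R\le2L+2L'+1=(2+o(1))\ell/\log\ell$.

\paragraph{Lower Bounds:} Parts (i) and (ii) follow from Theorem~\ref{the:lower}, since $1-R/(2L+3)\ge1/(R+1)$ in (ii). For (iii), take $L=\lceil(1-\zeta/4)\ell/\log\ell\rceil$. Then $1-R/(2L+3)\ge\zeta/4$, and
\[
\frac{D^{1/(2L)}}{\sqrt L}\ge\ell^{\frac1{2-\zeta/2}-\frac12-o(1)}=\ell^{\frac{\zeta}{8-2\zeta}-o(1)} .
\]
The claim follows because $\zeta/(8-2\zeta)>\zeta/8$. \qed

\section{Conclusion}

Order optimal exploration in collaborative bandits can be planned without a server. The number of rounds required is $(2+o(1))\log D/\log\log D$, and we have found the exact power of $D$ that is lost with any fixed number of rounds $R\ge2$. Several questions remain. The horizon $T_0$ is independent of $M$ but very large. The two sides of Theorem~\ref{the:main}(ii) differ by a factor of order $R^{3/2}$. Finally, our hard networks consist of several components and are very large compared with $D$, so we do not determine the trade-off as a function of $M$ alone.

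\appendix

\section{Other related work}\label{app:rw}

The two exploration phases of \alg\ and the projection of the gaps follow \citet{shidani24}. Checking a planned exploration against a pilot estimate, with a recovery phase in reserve, appears in \citet{lattimore17}. \citet{ren24} obtain asymptotic optimality for linear bandits with few batches. Replacing a joint test by separate local checks is a standard device in distributed hypothesis testing \citep{han87}.

In the variables $1/x_j$, problem \eqref{eq:prog} is $\alpha$-fair packing with $\alpha=2$. The distributed algorithms of \citet{marasevic16} and \citet{diakonikolas18} take a number of rounds that is polylogarithmic in the size of the problem and in the range of its coefficients. Here that would mean a dependence on $M$, the weights and the gaps. Our averaging rule is a multiplicative iteration of the type of \citet{arimoto76}, and its telescoping analysis is in the spirit of \citet{cohen19}. The bidding rule adapts the accelerated schemes of \citet{baryehuda17} and \citet{benbasat19}, in which each step either multiplies a bid by a large factor or makes progress at a variable. The approximation factor and round bound of the latter grow with the number of variables in a constraint, whereas those of Lemma~\ref{lem:bid} do not.

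Hiding a vertex behind layers of geometrically increasing degree, and then passing to a cover of high girth, is the idea of \citet{kuhn16}; see also \citet{coupette21}. Appendix~\ref{app:graph} develops a recursive version for our constraints. Algorithms that know the network in advance correspond to the supported model of \citet{schmid13}. The graph in Lemma~\ref{lem:hide} is a variant of the common covers of \citet{angluin81}.

\section{Proof of Lemma~\ref{lem:com}}\label{app:com}

Let $I=\frac12\sum N_{k,n}(\mu_{k,n}-\nu_{k,n})^2$. The log-likelihood ratio of $\mu$ to $\nu$ is $I+Y$, where $\E_\mu[\exp(aY-a^2I)]=1$ for all real $a$. Take $a=(1-b)/4$. By Markov's inequality,
\[
\Pr_\mu[I\le b\log T,\ Y>2a\log T]\le T^{-a^2}.
\]
Let $m$ be an agent whose best arm differs in the two instances. Let $A$ be the event that $m$ plays its best arm under $\mu$ at least $T/2$ times. Uniform efficiency gives $\Pr_\mu[A]\to1$ and $\Pr_\nu[A]\le T^{-1+o(1)}$. Hence
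\[
\Pr_\mu[A,\ I+Y\le(b+2a)\log T]\le T^{b+2a}\,\Pr_\nu[A]\to0 .
\]
Together these bounds prove the first claim.

For the second, suppose that the lower limit is finite. Pass to a subsequence that attains it and along which $\E[N_{k,n}]/\log T\to q_{k,n}$ for all $k\ne k_n^*$. The first claim gives $\frac12\sum q_{k,n}(\mu_{k,n}-\nu_{k,n})^2\ge1$ whenever $\nu$ alters only these pairs and changes a best arm. By Cauchy--Schwarz, the infimum of the left side over those $\nu$ that make $k$ better than $k_m^*$ for agent $m$ is
\[
\frac{(\Delta'_{k,m})^2}{2\big(V_{k,m}(q)+V_{k_m^*,m}(q)\big)}.
\]
Ties occupy finitely many hyperplanes and do not affect this infimum. So $q$ is feasible, and its cost, which equals the lower limit, is at least $c^\circ$. \qed

\section{Proof of Lemmas~\ref{lem:avg} and~\ref{lem:bid}}\label{app:rules}

We first show that, for all positive $\lambda$,
\begin{equation}\label{eq:four}
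|z|\le d\,\OPT,\qquad |x(\lambda)|^2\le|\lambda|\,\OPT,\qquad \lambda_iv_i(x(\lambda))^2\le z_i,\qquad \sum_i\lambda_iv_i(x(\lambda))^2\le\OPT .
\end{equation}
Let $x^*$ be optimal, and write $x=x(\lambda)$. By Cauchy--Schwarz, $z_i\le v_i(x^*)\sum_{j:a_{ij}>0}x_j^*$. Summing over $i$ gives the first inequality. Similarly,
\[
|x|^2\le|x^*|\sum_j\frac{x_j^2}{x_j^*}=\OPT\sum_i\lambda_iv_i(x^*),
\]
which gives the second. The third follows from $x_j\ge\sqrt{\lambda_ia_{ij}}$. For the fourth, Cauchy--Schwarz gives $v_i(x)^2\le v_i(x^*)\sum_ja_{ij}x_j^*/x_j^2$. Multiply by $\lambda_i$, sum over $i$, and use $\sum_i\lambda_ia_{ij}=x_j^2$.

\paragraph{Averaging:} By H\"older's inequality and the third inequality in \eqref{eq:four},
\[
v_i(\bar x)\le\prod_{t=1}^Lv_i(x^t)^{1/L}=\big(\lambda_i^{L+1}/z_i\big)^{1/(2L)}\le1 .
\]
The other inequalities in \eqref{eq:four} give $|x^1|\le\sqrt d\,\OPT$, and $|x^t|\le\OPT$ for $t\ge2$. By H\"older's inequality again, $|\bar x|\le\prod_t|x^t|^{1/L}\le d^{1/(2L)}\OPT$. This proves Lemma~\ref{lem:avg}. It also shows that bidding starts with $|y^0|\le\OPT$ and $v_i(y^0)\le P$ for all $i$.

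\paragraph{Cost of Bidding:} Let $\lambda_i=\sum_{t=1}^{L'}b_i^t$ and $Z=|y^{L'}|-|y^0|$. Bids are halved between raises. So $\lambda_i$ is at most twice the sum of $b_i^1$ and the bids $b_i^{t+1}$ produced by raises at steps $t<L'$.

If $j$ is calm at step $t<L'$, then $\theta_j^{t+1}\le\kappa\theta_j^t\le(y_j^t)^2$, and so $y_j^{t+1}\le\sqrt2\,y_j^t$. By the condition for a raise,
\[
\sum_{i\text{ raises at }t}b_i^{t+1}\le\sum_{j\text{ calm at }t}\frac{\theta_j^{t+1}}{y_j^t}
=\sum_{j\text{ calm at }t}\frac{(y_j^{t+1})^2-(y_j^t)^2}{y_j^t}
\le(1+\sqrt2)\big(|y^{t+1}|-|y^t|\big).
\]
Since $|b^1|\le\OPT$, we obtain $|\lambda|\le2\,\OPT+5Z$. On the other hand, $y_j^{L'}\le y_j^0+x_j(\lambda)$. By \eqref{eq:four},
\[
Z^2\le|x(\lambda)|^2\le\OPT\,(2\,\OPT+5Z).
\]
Thus $Z\le5.5\,\OPT$, and $|2y^{L'}|\le13\,\OPT$.

\paragraph{Feasibility of Bidding:} Suppose that $v_i(y^{L'})>2$ for some $i$. Since $y^t$ increases with $t$, we have $v_i(y^t)>2$ for all $t\le L'$. Let $H$ be the number of steps at which $i$ halves its bid.

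At such a step, the variables that are not calm contribute more than half of $v_i(y^t)$. Each of them has $(y_j^{t-1})^2<(1-1/\kappa)(y_j^t)^2$, and hence $1/y_j^{t-1}\ge(1+\frac1{2\kappa})/y_j^t$. So $v_i(y^{t-1})\ge(1+\frac1{4\kappa})v_i(y^t)$. As $v_i(y^0)\le P$, it follows that $H\le5\kappa\log P$.

At a raise, each calm variable has $y_j^t\ge\sqrt{\kappa b_i^ta_{ij}}$. The condition for a raise then gives $1\le\sqrt{z_i/(\kappa b_i^t)}$, that is, $b_i^{t+1}\le z_i$. The bid therefore never exceeds $z_i$, and
\[
z_i\ge b_i^{L'+1}=\frac{z_i}{d}\,\kappa^{L'-H}2^{-H}\ge\frac{z_i}{d}\,\kappa^{L'-2H}.
\]
Hence $L'\le\log d/\log\kappa+10\kappa\log P$. This proves Lemma~\ref{lem:bid}. \qed

\section{Proof of Lemma~\ref{lem:graph}}\label{app:graph}

We work with bipartite graphs in which every client has degree $s$ and every source has a label. Define equivalence relations on sources as follows. Write $u\sim_0u'$ if $u$ and $u'$ have the same label. Two clients are \emph{$t$-matched} if they have equally many sources in each class of $\sim_t$. Write $u\sim_{t+1}u'$ if $u\sim_tu'$ and the clients of $u$ can be paired bijectively with $t$-matched clients of $u'$.

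\paragraph{Padding:} Let $H$ be a graph whose sources are all costly and have degree at most $a$. Define $\mathrm{Pad}(H,a,b)$ by taking $b$ disjoint copies of $H$ and, for each source $u$ of $H$, repeating the following step $a-\deg(u)$ times. Create $s-1$ new sources, called \emph{helpers of $u$}, and $b$ new clients. Join the $i$-th new client to these helpers and to the $i$-th copy of $u$.

Copies of old sources now have degree $a$, and helpers have degree $b$. We label either all helpers costly, in which case we put $\iota=1$, or all helpers cheap, in which case we put $\iota=0$.

\medskip\noindent\emph{Claim. If $u\sim_tu'$ in $H$, then in the padded graph all copies of $u$ and $u'$ are $\sim_{t+\iota}$-equivalent, and all helpers of $u$ and $u'$ are $\sim_{t+\iota}$-equivalent.}

\medskip
We use induction on $t$. For $t=0$ and $\iota=0$, the labels agree. For $t=0$ and $\iota=1$, all sources are costly, so $\sim_1$ just means equal degree, and the claim holds.

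Now let $u\sim_{t+1}u'$. Then $u\sim_tu'$ and $\deg(u)=\deg(u')$. By induction, copies of $t$-matched clients of $H$ are $(t+\iota)$-matched. Each new client created for $u$ or $u'$ contains one copy and $s-1$ helpers, so all of these clients are $(t+\iota)$-matched too. A copy of $u$ and a copy of $u'$ have equally many new clients. Each helper has exactly $b$ clients, all new. This proves the claim for $t+1$.

\paragraph{Construction:} Let $H_0$ consist of one reference client with its $s$ sources, and $s^2$ isolated sources called targets. All sources are costly. Put $\beta=Ls^2$. For $0\le l<L$, let
\[
H_{l+1}=\mathrm{Pad}(H_l,\beta^l,\beta^{l+1})
\]
with costly helpers. Finally, let $H=\mathrm{Pad}(H_L,d,d)$ with cheap helpers. At each step, copies of targets are targets, and copies of reference clients are reference clients. Every source of $H$ has degree $d$.

In $H_0$, all sources are $\sim_0$-equivalent. By the claim, all targets and all sources of reference clients are $\sim_l$-equivalent in $H_l$, and $\sim_L$-equivalent in $H$.

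No client is adjacent to two targets, because a new client contains only one old source. The step from $H_l$ to $H_{l+1}$ multiplies the number of targets by $\beta^{l+1}$, and the number of sources by at most $\beta^{l+1}+s\beta^l$. The last step adds no costly helpers. So the ratio of costly sources to targets in $H$ is at most
\[
\Big(1+\frac1s\Big)\prod_{l=0}^{L-1}\Big(1+\frac s\beta\Big)\le e^{2/s}\le1+\frac4s .
\]
Thus $H$ satisfies (a).

\paragraph{Girth:} A graph with edge set $F$ has a cover with vertices $(v,\chi)$, for $\chi\in\mathbb Z_2^F$. In this cover, an edge $f=\{v,v'\}$ joins $(v,\chi)$ to $(v',\chi+\one_f)$. A cycle in the cover projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of this walk contain a cycle, so the girth at least doubles.

Repeating this, we obtain a cover $B$ of $H$ with girth greater than $4L$. Pull back the labels, the targets and the reference clients. All vertices have equally many preimages, so (a) is preserved. By induction on $t$, sources with $\sim_t$-equivalent images are $\sim_t$-equivalent.

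\paragraph{Isomorphic Balls:} Balls of radius $2L$ in the bipartite graph $B$ are trees. It remains to show that $\sim_L$-equivalent sources have isomorphic labeled balls. We build the isomorphism outwards from the roots. We maintain that paired sources at depth $2j$ are $\sim_{L-j}$-equivalent and that, if $j\ge1$, their parents are $(L-j)$-matched.

For $j<L$, the clients of two paired sources can be paired so as to be $(L-j-1)$-matched. The two parents, if present, are $(L-j-1)$-matched, so we may assume that they are paired with each other. From every other pair of clients, remove the two current sources, which are $\sim_{L-j-1}$-equivalent. Then pair the remaining sources within the classes of $\sim_{L-j-1}$. This maintains the invariant and proves (b). \qed

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Let $F$ be the edge set of $B$. Let $\Omega$ be the set of all ways to choose a cyclic order of the edges at every vertex. Each $\omega\in\Omega$ defines two permutations of $F$. The permutation $\sigma_\omega$ sends an edge to the next edge at its source, and $\pi_\omega$ sends it to the next edge at its client.

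In the group $\Gamma=\mathrm{Sym}(F)^\Omega$, the elements $\sigma=(\sigma_\omega)_\omega$ and $\pi=(\pi_\omega)_\omega$ have orders $d$ and $s$. Let $\tilde B$ have the cosets $\langle\sigma\rangle g$ as its sources and the cosets $\langle\pi\rangle g$ as its clients. Each $g\in\Gamma$ is an edge that joins its two cosets. Left multiplication by $\sigma$ or by $\pi$ gives a fixed cyclic order at each vertex of $\tilde B$.

Choose $(\omega,f)$ uniformly from $\Omega\times F$, and define $p$ on edges by $p(g)=g_\omega(f)$. Then
\[
p(\sigma g)=\sigma_\omega(p(g)),\qquad p(\pi g)=\pi_\omega(p(g)).
\]
So $p$ is a covering map that carries the fixed cyclic orders of $\tilde B$ to $\omega$. In particular, $\tilde B$ is a simple graph of girth greater than $4L$. Each edge of $B$, and hence each vertex, has $|\Gamma|/|F|$ preimages.

Fix a source $\tilde u$ and an edge $g$ at $\tilde u$. Every $g_\omega$ is a bijection, so the pair $(\omega,p(g))$ is uniform on $\Omega\times F$. Since all sources have degree $d$, the source $p(\tilde u)$ is uniform. Given $p(\tilde u)=u$, the edge $p(g)$ is uniform among the edges at $u$, and the cyclic orders of $\omega$ remain independent and uniform. Hence the edges at $\tilde u$ are mapped by a uniform bijection.

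Now reveal $p$ outwards. At each further vertex of depth less than $2L$, the image of the parent edge is known. The image vertex has not been visited before, because the ball around $u$ is a tree. Its cyclic order therefore maps the remaining edges by an independent uniform bijection. This describes a uniformly random isomorphism between the two rooted balls. \qed

\end{document}
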